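# Unnormalized Gaussian Product Networks Need exp(Θ(√r)) Rules to Approximate One Minimum Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuro-fuzzy networks are universal approximators under both the product and the minimum rule. We show that the two can differ sharply in size. Consider the single rule $\min_k g(x_k)$ on $[0,1]^r$, where $g$ is a Gaussian or a generalized bell function with a fixed even exponent. To approximate it to any fixed uniform error below that of the best constant, an unnormalized product network based on $g$ needs $\exp(\Theta(\sqrt r))$ rules. Centers, widths and coefficients are unrestricted. A lower bound $\exp(r^{1/2-o(1)})$ holds for all sums of continuous functions of bounded-degree polynomials, including Gaussians with full covariance matrices. Conversely, $O(r)$ minimum rules approximate any product network based on $g$, if the accuracy and a bound on the sum of its absolute coefficients are fixed.

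**JEL:** C14; C45; C6

**Keywords:** Fuzzy Logic, Neural Networks, Radial Basis Functions, Rule Complexity, Lower Bounds

## Introduction

A neuro-fuzzy network is a weighted sum of rules, each of which joins $r$ membership grades by their product or by their minimum. Wang [17] proved universal approximation for Gaussian product systems. Gottschling and Kreuter [5] treated the minimum rule as the limit of radial basis functions in the $p$-norm. They then asked for which problems the minimum is the better choice, and gave numerical evidence in two dimensions. Error bounds for the two kinds of system are compared in [19]. The design guide [18] reports no evidence that either operation is better, and recommends the product for convenience.

Since both systems are universal, the question is one of size. Two obstacles stand in the way of a lower bound for product networks:

1) Coefficients may be arbitrarily large and may cancel. A few nearly identical Gaussians can produce functions that resemble none of them, so estimates for single rules do not suffice.

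2) On $[0,1]^r$ one has $\min_k y_k=\int_0^1\prod_k \mathbf 1[y_k>t]\,dt$. The minimum is therefore close to a short sum of products in every dimension. No argument based on tensor rank alone can work.

We overcome both for the unnormalized networks of [5], on the unit cube and at any fixed error below that of the best constant. Theorem 1 shows that one minimum rule costs $\exp(\Theta(\sqrt r))$ product rules, for Gaussians and for generalized bells with a fixed even exponent. Theorem 2 allows each node to be any continuous function of a few polynomials of degree $d$. For fixed $d$, it still takes $\exp(r^{1/2-o(1)})$ nodes, and the bound stays superpolynomial until $d$ reaches the order of $\ln r$. At that order a single node suffices. Theorem 3 shows that, at fixed accuracy, $O(r)$ minimum rules replace any of these product networks whose absolute coefficients have a bounded sum. It also shows that this restriction is needed.

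The closest earlier lower bound for the same target is due to Safran, Reichman and Valiant [13]. For one hidden layer of ridge units with exponentially bounded weights, they prove that the maximum requires width $\Omega(r^\ell)$ at mean squared error $r^{-\Theta(\ell)}$ under the uniform distribution. The exponential separations for other targets in [4], [14] and [20] also concern ridge units. The subject here is units that are not functions of one affine form. For Gaussian units, the parity bound of [3] assumes a common width and centers at the vertices of the cube.

Our proofs draw on three known ideas. Counting partial derivatives and their polynomial multiples comes from arithmetic complexity [10], [8], and derivative counts were applied to networks at vanishing error in [12]. Bounding approximate rank through the trace norm comes from communication complexity [11], [15]. The exponent $\sqrt r$ arises from Markov's inequality, as for the Boolean OR in [9]. The new step is Lemma 2, which makes derivative counts usable at constant error without losing a constant factor per variable.

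## Rule Complexity

### Definitions

*Transfer function:* A function $g:\mathbb R\to[0,1]$ is *admissible* if it is continuous, integrable, even and nonincreasing on $[0,\infty)$, with $g(0)=1$. For even $p\ge2$ and $0<\kappa\le1$, the *bell functions* are

$$g_{0,p}(t)=e^{-t^p},\qquad g_{\kappa,p}(t)=(1+\kappa t^p)^{-1/\kappa}. \tag{1}$$

They include the Gaussian $g_{0,2}$, the Cauchy function $g_{1,2}$ and the generalized bells $g_{1,p}$ of [6].

*Fuzzy logic system:* A network with $q$ rules has one of the following forms, with arbitrary real parameters.

1. Product rule:
$$f(x)=\sum_{j=1}^q\beta_j\prod_{k=1}^r g(a_{jk}x_k+b_{jk}). \tag{2}$$

2. Minimum rule:
$$f(x)=\sum_{j=1}^q\beta_j\min_{k} g(a_{jk}x_k+b_{jk}). \tag{3}$$

*Polynomial network:* This is a function

$$f(x)=\sum_{j=1}^q\Psi_j\big(Q_{j1}(x),\dots,Q_{jm}(x)\big), \tag{4}$$

where the $\Psi_j:\mathbb R^m\to\mathbb R$ are continuous, the $Q_{ji}$ are real polynomials of degree at most $d$, and $m,d\ge1$. It is *separable* if each $Q_{ji}$ is a sum of univariate polynomials in the coordinates.

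*Target:* Let $r\ge2$ and $K=[0,1]^r$, and let $\|\cdot\|$ denote the supremum norm on $K$ or on $[0,1]$. Fix a continuous nonincreasing $h:[0,1]\to\mathbb R$ with $\omega=h(0)-h(1)>0$, and put

$$F(x)=\min_k h(x_k)=h\big(\max_k x_k\big). \tag{5}$$

For $h=g$ this is one minimum rule. The best constant approximates $F$ with error $\omega/2$. We fix $0<\varepsilon<\omega/2$.

The letters $c,C$ denote positive constants that depend only on $h$ and $\varepsilon$ and may change from line to line. Constants $c_g,C_g$ may also depend on $g$.

### Theorem 1

1. *Let $g=g_{\kappa,p}$ be a bell function, $0\le\kappa\le1$. Every product network (2) with $\|f-F\|\le\varepsilon$ satisfies*
$$1+\ln q\ \ge\ e^{-Cp}\sqrt r. \tag{6}$$

2. *Let $g$ be admissible with $1-g(2t)\le C_g(1-g(t))$ for all $t$, as is the triangular function. Every product network with $\|f-F\|\le\varepsilon$ satisfies $\ln(2+\sum_j|\beta_j|)\ge c_g\sqrt r$.*

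3. *For every admissible $g$ there is a product network with $\|f-F\|\le\varepsilon$ and $q+\sum_j|\beta_j|\le\exp(C_g\sqrt r)$.*

*Statements 1 and 2 remain true if $\|f-F\|$ is replaced by the root mean squared error under a suitable distribution on $K$, which depends only on $h,\varepsilon,r$ and $g$.*

The proof uses three lemmas. The first expresses the sensitivity of $F$ to changes of order $1/r$ in the distribution of its inputs.

Fix $0<\delta<1/2$ and $\gamma>0$ with $h(\delta)-h(1-\delta)\ge2\varepsilon+4\gamma$. Let $\nu_1(t)=30t^2(1-t)^2$. A *path of length $\rho>0$* is a family $\mu_s=\mu+s\lambda$ of functions on $[0,1]$ such that:

- $\mu$ is a probability density supported in $[0,\delta]$;
- $\int\lambda=0$, and $\lambda=\nu_1$ on $(\delta,1]$;
- $\mu_\rho\ge0$.

Thus $\mu_s$ is a probability density for $0\le s\le\rho$. For $f\in C(K)$, let $\|f\|_\rho$ be its norm in $L^2(\mu_\rho^{\otimes r})$, and define

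$$\Phi_f(s)=\int_K f(x)\prod_{k=1}^r\mu_s(x_k)\,dx,\qquad B(f)=\max_{s\in\mathbb C,\ |s|\le\rho}|\Phi_f(s)|. \tag{7}$$

### Lemma 1

*For every path there is a probability distribution $\mathcal D$ on $K$ such that each $f\in C(K)$ with $\|f-F\|_{L^2(\mathcal D)}\le\varepsilon$ satisfies*

$$\|f\|_\rho\le C,\qquad \ln(2+B(f))\ge c\sqrt{\rho r}. \tag{8}$$

### Proof

Let $\zeta=\int_{1-\delta}^1\nu_1$. By (5),

$$\Phi_F(0)\ge h(\delta),\qquad \Phi_F(s)\le h(1-\delta)+\omega e^{-\zeta sr}\quad(0\le s\le\rho).$$

Put $s_1=\ln(\omega/\gamma)/(\zeta r)$. If $s_1>\rho/2$, then $\rho r\le C$ and we may take $\mathcal D=\mu_\rho^{\otimes r}$. Otherwise $\Phi_F(0)-\Phi_F(s_1)\ge2\varepsilon+3\gamma$.

Let $\eta=\gamma/(\|h\|+2\varepsilon)\le1$, and let $D\ge0$ be the largest integer with $4D^2s_1/\rho\le\eta$. Then $D+1\ge c\sqrt{\rho r}$. For a polynomial $T$ of degree at most $D$, Markov's inequality on $[0,\rho/2]$ gives $\max|T'|\le(4D^2/\rho)\max|T|$. By the Hahn–Banach theorem there is a signed measure $\sigma$ on $[0,\rho/2]$, of total variation at most $\eta$, with

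$$T(0)-T(s_1)=\int T\,d\sigma$$

for all such $T$. Define

$$\Xi=\mu_0^{\otimes r}-\mu_{s_1}^{\otimes r}-\int\mu_s^{\otimes r}\,d\sigma(s).$$

The measure $|\Xi|+\eta\mu_\rho^{\otimes r}$ has mass at most $2+2\eta$. Let $\mathcal D$ be its normalization. The hypothesis on $f$ gives $\|f\|_\rho\le\|h\|+\varepsilon\sqrt{(2+2\eta)/\eta}$, and

$$\int f\,d\Xi\ \ge\ 2\varepsilon+3\gamma-\eta\|h\|-(2+2\eta)\varepsilon=2\gamma .$$

By Cauchy's estimates, $\Phi_f$ differs on $[0,\rho/2]$ from its Taylor polynomial of degree $D$ by at most $2^{-D}B(f)$. Hence

$$2\gamma\le\Phi_f(0)-\Phi_f(s_1)-\int\Phi_f\,d\sigma\le3\cdot2^{-D}B(f),$$

which proves (8). ∎

### A Rank Inequality

We next bound $B(f)$ by a matrix rank, which does not depend on the size of the coefficients.

Let $J$ be a finite set with distinct elements $0$ and $*$, and let $J'=J\setminus\{*\}$. Each $j\in J$ has an integer *order* $|j|\ge0$, with $|0|=0$. Fix $0<\theta<1$ and put $Z=\sum_{j\in J'}\theta^{|j|}$. Take a path with $\mu_\rho>0$ almost everywhere, and bounded real functions $w_{ij}$ on $[0,1]$, $i,j\in J$, such that:

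(I) $\int w_{ij}=1$ if $i=j\in J'$, and $\int w_{ij}=0$ otherwise;

(II) $\sum_{j\in J'}\theta^{|j|}w_{jj}=Z\mu_\rho$ and $\theta^{|*|}w_{**}=2Z\rho\lambda$;

(III) $\sum_{(i,j)\ne(0,0)}\theta^{(|i|+|j|)/2}\int w_{ij}^2/\mu_\rho\le1$.

For $\mathbf i,\mathbf j\in J^r$ put $|\mathbf i|=\sum_k|i_k|$ and

$$M_{\mathbf i\mathbf j}(f)=\int_Kf(x)\prod_kw_{i_kj_k}(x_k)\,dx. \tag{9}$$

Let $M_\ell(f)$ be the square submatrix with $|\mathbf i|,|\mathbf j|\le\ell$, and set

$$R(f)=Z^{-r}(1-\theta)\sum_{\ell\ge0}\theta^\ell\operatorname{rank}M_\ell(f). \tag{10}$$

Then $R(\sum_j\beta_jf_j)\le\sum_jR(f_j)$ for all real $\beta_j$. We shall use repeatedly that $(1-\theta)\sum_{\ell\ge n}\theta^\ell=\theta^n$.

### Lemma 2

*Under (I)–(III), every $f\in C(K)$ satisfies*

$$B(f)\le\sqrt{R(f)}\;\|f\|_\rho. \tag{11}$$

### Proof

We first show that, in one variable,

$$\sum_{i,j}\theta^{(|i|+|j|)/2}\Big(\int w_{ij}\phi\Big)^2\le Z\int\phi^2\mu_\rho. \tag{12}$$

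Write $\phi=a+\phi_0$ with $a$ constant and $\int\phi_0\mu_\rho=0$. Put $v_{ij}=\int w_{ij}\phi_0$ and

$$S=\sum_{(i,j)\ne(0,0)}\theta^{(|i|+|j|)/2}v_{ij}^2 .$$

By (III) and the Cauchy–Schwarz inequality, $S\le\int\phi_0^2\mu_\rho$. By (II), $\sum_{j\in J'}\theta^{|j|}v_{jj}=0$. Together with (I), this identity shows that the left side of (12) equals $Za^2+v_{00}^2+S$. By Cauchy–Schwarz it also gives $v_{00}^2\le(Z-1)S$. This proves (12).

The norm of a tensor product of Hilbert space operators is the product of their norms. Hence

$$\sum_{\mathbf i,\mathbf j}\theta^{(|\mathbf i|+|\mathbf j|)/2}M_{\mathbf i\mathbf j}^2\le Z^r\|f\|_\rho^2 .$$

With $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm, it follows that

$$(1-\theta)\sum_\ell\theta^\ell\|M_\ell\|_{HS}^2=\sum_{\mathbf i,\mathbf j}\theta^{\max(|\mathbf i|,|\mathbf j|)}M_{\mathbf i\mathbf j}^2\le Z^r\|f\|_\rho^2 .$$

The absolute diagonal entries of $M_\ell$ sum to at most its trace norm, and so to at most $\sqrt{\operatorname{rank}M_\ell}\,\|M_\ell\|_{HS}$. Sum this bound with weights $(1-\theta)\theta^\ell$ and apply Cauchy–Schwarz:

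$$\sum_{\mathbf i}\theta^{|\mathbf i|}|M_{\mathbf i\mathbf i}|\le Z^r\sqrt{R(f)}\,\|f\|_\rho. \tag{13}$$

Any complex $s$ with $|s|\le\rho$ has the form $\rho(1+2z)$ with $|z|\le1$. By (II),

$$Z\mu_s=\sum_{j\in J'}\theta^{|j|}w_{jj}+z\,\theta^{|*|}w_{**}.$$

Therefore $Z^r\Phi_f(s)=\sum_{\mathbf i}z^{\#\{k:\,i_k=*\}}\theta^{|\mathbf i|}M_{\mathbf i\mathbf i}$, and (11) follows from (13). ∎

For upper bounds we use a uniform version of the Maurey–Barron sampling argument [1]. A *box mixture* is a continuous function $u(x)=\Pr(x\in I)$, where $I$ is a random open axis-parallel box, possibly empty or unbounded. Every product rule with admissible $g$ is a box mixture. Indeed, for independent positive $V_k$ with $\Pr(V_k>t)=g(t)$ for $t\ge0$,

$$\prod_kg(y_k)=\Pr(|y_k|<V_k\text{ for all }k). \tag{14}$$

### Lemma 3

*Let $G=\int u_\xi\,d\beta(\xi)$, where the $u_\xi$ form a measurable family of box mixtures and $\beta$ has total variation at most $B$. For every $q$ there are $\xi_j,\beta_j$ with $\sum_{j\le q}|\beta_j|\le B$ and*

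$$\sup_{\mathbb R^r}\Big|G-\sum_{j=1}^q\beta_ju_{\xi_j}\Big|\le C_0B\sqrt{r/q},$$

*where $C_0$ is an absolute constant.*

### Proof

We may assume that $|\beta|$ is a probability measure. Draw $q$ independent triples, each consisting of a parameter $\xi_j$ with law $|\beta|$, the sign $s_j$ of $\beta$ there, and a random box $I_j$ representing $u_{\xi_j}$.

In terms of the $2r$ endpoints of a box, the sets $\{I:x\in I\}$ are orthants of a fixed orientation. They form a class of VC dimension at most $2r$. For a class of VC dimension $v$, the expected uniform deviation of the empirical measure is at most an absolute constant times $\sqrt{v/q}$ [16, Section 8.3]. Applying this to each sign gives

$$\mathbb E\sup_{x\in\mathbb Q^r}\Big|G(x)-\frac1q\sum_js_j\mathbf 1_{I_j}(x)\Big|\le C_0\sqrt{r/q}.$$

Conditioning on the $\xi_j$ and using Jensen's inequality replaces $\mathbf 1_{I_j}$ by $u_{\xi_j}$. Some sample then satisfies the bound, and continuity extends it to $\mathbb R^r$. ∎

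### Proof of Theorem 1

*Test functions.* Let $\nu_0(t)=\delta^{-1}\nu_1(t/\delta)$ and $\bar\nu(t)=\delta^{-1}$ on $[0,\delta]$, both extended by zero. Then $\nu_0\in C^1[0,1]$, $\nu_0\le2\bar\nu$, $\nu_0\le C\nu_1$, and $\nu_i^2+\nu_i'^2\le C\nu_i$ for $i=0,1$.

Let $P_0=1,P_1,\dots$ be the orthonormal polynomials of $\nu_0$. They are rescaled Jacobi polynomials, so the off-diagonal coefficients of their three-term recurrence are bounded above and away from zero. Hence $|P_j|+|P_j'|\le A^{j+1}$ on $[0,1]$ for some $A=A(\delta)\ge1$. For $n\ge1$ define

$$\lambda=\nu_1-\nu_0\sum_{j=0}^{n+1}\Big(\int P_j\nu_1\Big)P_j,\qquad\psi(t)=-\int_0^t\lambda. \tag{15}$$

The function $\lambda$ annihilates all polynomials of degree at most $n+1$. Integration by parts gives

$$\psi(0)=\psi(1)=0,\qquad\int\psi P_j=0\quad(j\le n). \tag{16}$$

For some $\Lambda$ with $2\le\Lambda\le e^{Cn}$ we have

$$|\lambda-\nu_1|\le\Lambda\nu_0,\qquad\psi^2+\lambda^2+\lambda'^2\le\Lambda^2\nu_1. \tag{17}$$

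The bound on $\psi$ follows from $|\psi(t)|\le\|\lambda\|\min(t,1-t)$.

*Statement 1.* Take $n=p$ and $J=\{0,1,\dots,p,*\}$. Give order one to every index other than $0$. For $1\le j\le p$ let $\tilde P_j(t)=\int_0^tP_{j-1}$, and define

$$L_j\phi=P_{j-1}\phi+\kappa\tilde P_j\phi',\qquad L_*\phi=\phi'.$$

Consider a factor $\phi(t)=g_{\kappa,p}(at+b)$ and put $U(t)=(at+b)^p$. Then $(1+\kappa U)\phi'+U'\phi=0$. Writing $U=U(0)+\sum_jc_j\tilde P_j$ turns this into

$$(1+\kappa U(0))\,L_*\phi=-\sum_{j=1}^pc_jL_j\phi,\qquad 1+\kappa U(0)\ge1. \tag{18}$$

Let $\theta=e^{-C_1p}$, with $C_1$ a large constant chosen below. Put $\tau=\theta^2\Lambda^{-2}$ and $\rho=\tau/Z$, where $Z=1+p\theta\le2$. Set

$$u_i=P_{i-1}\nu_0\quad(1\le i\le p),\qquad u_*=2\tau\theta^{-1}\psi .$$

These functions vanish at $0$ and $1$. For $i,j\ne0$ let $w_{ij}$ be the kernel of $\phi\mapsto\int u_iL_j\phi$, that is,

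$$w_{ij}=u_iP_{j-1}-\kappa(u_i\tilde P_j)'\quad(1\le j\le p),\qquad w_{i*}=-u_i'.$$

Let $w_{00}=\bar\nu+\tau\lambda$, and let all other kernels in row and column $0$ vanish.

Condition (I) follows from orthonormality and (16). Condition (II) holds with $\mu=Z^{-1}(\bar\nu+\theta\sum_{j=1}^pw_{jj})$. By (17), with constants independent of $C_1$,

$$|w_{ij}|\le e^{Cp}\bar\nu\quad(1\le i\le p),\qquad w_{*j}^2\le e^{Cp}\tau\nu_1 .$$

For large $C_1$ we have $\theta\sum_{j=1}^p|w_{jj}|\le\bar\nu/4$ and $\tau\Lambda\le1/8$. Thus $\mu$ is a probability density on $[0,\delta]$ and $Z\mu_\rho\ge\bar\nu/2+\tau\nu_1$. So we have a path, and the sum in (III) is at most $(p+1)^2\theta e^{Cp}$. We fix $C_1$ so that this is at most one for all $p$. Then $\rho\ge e^{-Cp}$.

For a single rule $\prod_k\phi_k(x_k)$, the matrix (9) is the tensor product of the matrices $(\int w_{ij}\phi_k)_{i,j}$. By (18), column $*$ of each factor is a combination of its columns $1,\dots,p$. Each column of (9) is therefore a combination of columns of the same order with indices in $(J')^r$. Hence

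$$\operatorname{rank}M_\ell\le\#\{\mathbf j\in(J')^r:|\mathbf j|\le\ell\},$$

and (10) gives $R\le1$ for one rule. For the network, $R(f)\le q$, and Lemma 2 yields

$$B(f)\le\sqrt q\,\|f\|_\rho. \tag{19}$$

Lemma 1 now gives $\ln(2+C\sqrt q)\ge c\sqrt{\rho r}$, which is (6).

*Statement 2.* Take $\mu=\bar\nu$ and $\lambda=\nu_1-\bar\nu$. For a factor $\phi(t)=g(at+b)$ let $y=\max_{[0,1]}|at+b|$. The subset of $[0,1]$ where $|at+b|<\delta y/8$ has length at most $\delta/2$, because $|a|\ge y/2$ whenever it is nonempty. The hypothesis on $g$ gives

$$E:=\int(1-\phi)\bar\nu\ \ge\ \tfrac12\big(1-g(\delta y/8)\big)\ \ge\ \rho\,\|1-\phi\|$$

for some $\rho=c_g\in(0,1)$. For complex $|s|\le\rho$ it follows that $|\int\phi\mu_s|\le1-E+\rho\|1-\phi\|\le1$. Thus $B(f)\le\sum_j|\beta_j|$, and Lemma 1 applies.

Both arguments use the approximation hypothesis only through Lemma 1. This proves the assertion about mean squared error.

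*Statement 3.* Choose $N$ so that, with $t_i=i/N$, all increments $\Delta_i=h(t_{i-1})-h(t_i)$ are at most $\varepsilon/3$. Write $Y=\max_kx_k$. Suppose $H_1,\dots,H_N:K\to[0,1]$ satisfy

$$H_i\ge1-\frac{\varepsilon}{3\omega}\ \text{ if }Y\le t_{i-1},\qquad H_i\le\frac{\varepsilon}{3\omega}\ \text{ if }Y\ge t_i. \tag{20}$$

Then $G=h(1)+\sum_i\Delta_iH_i$ satisfies $\|G-F\|\le2\varepsilon/3$.

Choose $v_i\in C_c^\infty(\mathbb R)$ with values in $[0,1]$, equal to $1$ on $[0,t_{i-1}]$ and to $0$ on $[t_i,\infty)$. Let $D=\lceil\sqrt{3\omega r/\varepsilon}\,\rceil$, and define a polynomial $T$ of degree $D-1$ by

$$T(\cos^2\vartheta)=\Big(\frac{\sin D\vartheta}{D\sin\vartheta}\Big)^2 .$$

Then $T(1)=1$ and $0\le T(y)\le\min\{1,\,D^{-2}(1-y)^{-1}\}$ on $[0,1)$. So $H_i=T(r^{-1}\sum_kv_i(x_k))$ satisfies (20).

By Fejér's formula, $T$ is a convex combination of the Chebyshev polynomials $T_j(2y-1)$ with $j<D$. Its absolute coefficients therefore sum to at most $6^D$. Consequently $H_i$ is a combination of products $\prod_kv_i(x_k)^{n_k}$ with $\sum_kn_k<D$, and the absolute coefficients again sum to at most $6^D$.

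We claim that every $v\in C_c^\infty(\mathbb R)$ has a representation

$$v(t)=\int g(at+b)\,d\beta(a,b),\qquad|\beta|(\mathbb R^2)\le C_g(\|v\|_1+\|v''\|_1). \tag{21}$$

Since $\hat g(0)\ne0$, Wiener's lemma [7] provides a real $\tilde g\in L^1$ whose Fourier transform equals $1/\hat g$ on an interval centered at $0$. Let $\chi$ be a real even Schwartz function of integral one, with spectrum in that interval. For any function $u$ write $u_{[l]}(t)=2^lu(2^lt)$. Put

$$z_0=v*\chi,\qquad z_l=v*(\chi_{[l]}-\chi_{[l-1]})\quad(l\ge1).$$

Then $v=\sum_lz_l$ uniformly, and Taylor's formula gives $\|z_l\|_1\le C_g4^{-l}(\|v\|_1+\|v''\|_1)$. Comparing Fourier transforms shows that $z_l=(z_l*\tilde g_{[l]})*g_{[l]}$. This represents $z_l$ with total variation at most $2^l\|\tilde g\|_1\|z_l\|_1$. Summing over $l$ proves (21).

For $n\ge1$, (21) represents $v_i^n$ with total variation at most $C_gn^2\le e^{C_gn}$. For $n=0$ we use $1=g(0)$. Thus $G$ is a signed mixture of product rules with total variation at most $\exp(C_g\sqrt r)$. By (14) and Lemma 3, $\exp(C_g\sqrt r)$ of these rules approximate $G$ within $\varepsilon/3$, with no increase in total variation. ∎

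### Beyond the Product Form

The general network of [5] allows arbitrary affine forms inside a rule, which leads to Gaussians with full covariance matrices. These do not factor over the coordinates. They are, however, of the form (4) with $m=1$ and $d=2$. Two further examples of (4) are separable:

1. radial basis function networks in the $p$-norm, $p$ even, with any continuous kernels and widths ($m=1$, $d=p$);
2. unnormalized Takagi–Sugeno systems with Gaussian product rules and affine consequents ($m=2$, $d=2$).

### Theorem 2

*Every polynomial network (4) with $\|f-F\|\le\varepsilon$ satisfies*

$$m+\ln q\ \ge\ \sqrt r\,\exp\big(-C(d+\sqrt{d\ln r}\,)\big). \tag{22}$$

*If the network is separable, then*

$$m+\ln q\ \ge\ \sqrt r\,e^{-Cd}. \tag{23}$$

*Each bound remains true for root mean squared error at most $\varepsilon$, under a suitable distribution on $K$ that depends only on $h,\varepsilon,r$ and $d$.*

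### Proof

*The kernels.* Let $n\ge1$ and $0<\theta\le1/2$, and take $\lambda,\psi,\Lambda$ from (15)–(17). Let $J=\{0,\dots,n,*\}$, with $|j|=j$ and $|*|=d$. Then $Z=(1-\theta^{n+1})/(1-\theta)\le2$. Put $\tau=\theta^{2d}\Lambda^{-2}$ and $\rho=\tau/Z$. Define

$$u_0=\nu_0+\tau\lambda,\qquad u_i=P_i\nu_0\quad(1\le i\le n),\qquad u_*=2\tau\theta^{-d}\psi,$$

$$w_{ij}=u_iP_j\quad(0\le j\le n),\qquad w_{i*}=-u_i'.$$

Condition (I) follows from orthonormality, (15) and (16). Condition (II) holds with the probability density $\mu=Z^{-1}\nu_0\sum_{j\le n}\theta^jP_j^2$. Since $\tau\Lambda\le1/2$, (17) gives $Z\mu_\rho\ge\nu_0/2+\tau\nu_1$, so we have a path.

Using (17) again,

$$u_0^2+u_0'^2\le C\nu_0+2\tau\nu_1,\qquad u_i^2+u_i'^2\le CA^{2i}\nu_0\quad(1\le i\le n),\qquad u_*^2+u_*'^2\le4\tau\nu_1 .$$

Hence $w_{ij}^2\le CA^{2|i|+2|j|}\mu_\rho$ for all $i,j\in J$. Each positive order occurs at most twice in $J$, so the sum in (III) is at most

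$$C\Big[\Big(1+2\sum_{l\ge1}(A^2\sqrt\theta)^l\Big)^2-1\Big].$$

Thus (III) holds for $\theta\le\theta_0$, where $\theta_0\in(0,1/2]$ does not depend on $n$, $d$ or $r$.

*The rank of one node.* Let $f=\Psi(Q)$ with $Q=(Q_1,\dots,Q_m)$, and suppose first that $\Psi$ is smooth. For $\mathbf j\in J^r$ let $S=\{k:j_k=*\}$ and $\partial_S=\prod_{k\in S}\partial/\partial x_k$. Each $u_i$ vanishes at $0$ and $1$, so integration by parts gives

$$M_{\mathbf i\mathbf j}=\int_K f_{\mathbf j}(x)\prod_ku_{i_k}(x_k)\,dx,\qquad f_{\mathbf j}=\partial_Sf\cdot\prod_{k\notin S}P_{j_k}(x_k).$$

Thus $\operatorname{rank}M_\ell$ is at most the dimension of the span of the $f_{\mathbf j}$ with $|\mathbf j|\le\ell$. The chain rule gives

$$\partial_Sf=\sum_{\mathbf a\in\mathbb N_0^m,\ |\mathbf a|\le|S|}(\partial^{\mathbf a}\Psi)(Q)\,W_{S,\mathbf a}, \tag{24}$$

where $W_{S,\mathbf a}$ is zero or a polynomial of degree at most $d|\mathbf a|-|S|$. In particular $|\mathbf a|+\deg W_{S,\mathbf a}\le d|S|$. For $|\mathbf j|\le\ell$, therefore, $f_{\mathbf j}$ lies in the span of

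$$(\partial^{\mathbf a}\Psi)(Q(x))\,x^{\mathbf b},\qquad\mathbf a\in\mathbb N_0^m,\quad\mathbf b\in\mathbb N_0^r,\quad|\mathbf a|+|\mathbf b|\le\ell. \tag{25}$$

So $\operatorname{rank}M_\ell$ is at most the number of pairs $(\mathbf a,\mathbf b)$ in (25).

If $Q$ is separable, then $W_{S,\mathbf a}$ involves only the variables in $S$ and has degree at most $d-1$ in each. For $n\ge d$ we then need only the pairs with all $b_k\le n$.

Neither count depends on $\Psi$. Both extend to continuous $\Psi$ by uniform approximation on $Q(K)$, since the matrices of rank at most a given number form a closed set.

By (10), $R$ is at most $Z^{-r}\sum\theta^{|\mathbf a|+|\mathbf b|}$, the sum being over all permitted pairs. Adding the $q$ nodes gives

$$R(f)\le q\,2^m(1-\theta^{n+1})^{-r}, \tag{26}$$

and $R(f)\le q\,2^m$ in the separable case with $n\ge d$.

*Choice of parameters.* In the separable case take $n=d$ and $\theta=\theta_0$. Then $\rho\ge e^{-Cd}$.

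In the general case take

$$\theta=\theta_0\exp\big(-\sqrt{(\ln r)/d}\,\big),\qquad n=\big\lceil\sqrt{d\ln r}\,\big\rceil .$$

Then $\theta^{n+1}\le1/(2r)$, so (26) gives $R(f)\le q\,2^{m+1}$. Moreover

$$\ln(1/\rho)\le\ln2+2d\ln(1/\theta)+Cn\le C(d+\sqrt{d\ln r}\,).$$

In both cases Lemmas 1 and 2 give $\ln(2+C\sqrt{q2^{m+1}})\ge c\sqrt{\rho r}$. Since $m,d\ge1$, this proves (22) and (23), for the uniform error and for the error in $L^2(\mathcal D)$. ∎

For fixed $m$ and $d\ge2$, statement 3 of Theorem 1 with Gaussian $g$ shows that (23) has the right order. It also shows that the exponent $1/2$ in (22) is optimal.

### Properties of the Fuzzy Minimum System

We now reverse the roles and ask how many minimum rules replace a product network.

### Theorem 3

1. *Let $g$ be a bell function and $0<\eta\le1$. Let $f$ be a product network (2) with any number of rules and $\sum_j|\beta_j|\le B$. Then a minimum network (3), with the same $g$ and at most $C(g,\eta)\,r$ rules, is within $3\eta B$ of $f$ on all of $\mathbb R^r$. For $\kappa=0$, one can take $C(g,\eta)$ to be an absolute constant times $\eta^{-4}$.*

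2. *There is a Gaussian product network $f$ with $18r$ rules and $\|f\|\le5/4$ such that every minimum network within $1/2$ of $f$ on $K$ has at least $(3/2)^r/(r+1)$ rules.*

### Proof

*Statement 1.* For one rule put $y_k=a_kx_k+b_k$ and $W=\max_k|y_k|/V_k$, with $V_k$ as in (14). Then

$$\Pi(w):=\Pr(W<w)=\prod_kg(y_k/w),$$

and the rule equals $\Pi(1)$. Let $w_1=(1+\eta)^{1/p}$. The function $-\ln g(t)$ is concave in $t^p$ and vanishes at zero, so $\Pi(1)\ge\Pi(w_1)^{1+\eta}$. Hence $\Pi(w_1)-\Pi(1)\le\eta$.

Let $\chi$ be the continuous function that equals $1$ on $[0,1]$, equals $0$ on $[w_1,\infty)$, and is affine in $w^p$ in between. Then $\mathbb E\chi(W)$ is within $\eta$ of the rule for every $x$. For fixed $V_1,\dots,V_r$, the function $\chi(W)$ is a box mixture. By Lemma 3, $f$ is within $2\eta B$ of a combination of $O(r\eta^{-2})$ such functions, whose absolute coefficients sum to at most $B$.

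For $a>0$, the function $g(aW)=\min_kg(ay_k/V_k)$ is a minimum rule. It thus suffices to approximate $\chi$ within $\eta$ on $[0,\infty)$ by a finite combination of dilates $g(a\,\cdot)$. Their number will not depend on $r$.

If $\kappa=0$, regard $\chi$ as a function of $v=e^{-w^p}\in[0,1]$. It vanishes at $v=0$ and has Lipschitz constant at most $e^2/\eta$. By Jackson's theorem it is within $\eta$ of a polynomial of degree $O(\eta^{-2})$ without constant term. Each power $v^i=g(i^{1/p}w)$ is a dilate.

If $\kappa>0$, put $y=w^p$. The dilates are the functions

$$(1+by)^{-1/\kappa}=\frac{b^{-1/\kappa}}{\Gamma(1/\kappa)}\int_0^\infty s^{1/\kappa-1}e^{-s/b}e^{-sy}\,ds,\qquad b>0 .$$

A finite signed measure on $[0,\infty)$ that annihilates all of them is zero, by two applications of uniqueness for the Laplace transform. Their span is therefore dense in $C_0[0,\infty)$.

*Statement 2.* Let $\Sigma=\sum_kx_k$. The Taylor polynomial $P$ of $\cos\pi t$ of degree $18r-1$ has error at most $(e\pi/18)^{18r}<1/8$ on $[0,r]$. As $a\to0$, the function $P((e^{a\Sigma}-1)/a)$ tends to $P(\Sigma)$ uniformly on $K$. It is a combination of $18r$ exponentials $e^{ja\Sigma}$. Multiplying it by $\exp(-b\sum_kx_k^2)$, with $b>0$ small, gives a Gaussian product network $f$ within $1/4$ of $\cos\pi\Sigma$.

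A minimum network within $1/2$ of $f$ has the sign of $(-1)^\Sigma$ on $\{0,1\}^r$. On this set, a rule $\min_k\phi_k(x_k)$ takes its values among the $r+1$ numbers $\min\phi_1,\dots,\min\phi_r$ and $\min_k\max\phi_k$. Its nonempty superlevel sets are subcubes. It is therefore a combination of at most $r+1$ subcube indicators.

Let $s_r$ be the least number of subcube indicators in a combination with the sign of $(-1)^\Sigma$. It is known that $s_r\ge(3/2)^r$ [2], and we recall the argument. Split the combination as $x_rf_1+(1-x_r)f_0+f_2$, where $f_2$ collects the terms that do not involve $x_r$. Each of $f_0+f_2$, $-f_1-f_2$ and $f_0-f_1$ has the sign of parity in $r-1$ variables. Hence $2s_r\ge3s_{r-1}$, and $s_0=1$. ∎

### Modeling Implications

*The role of the exponent.* Keep $h$ and $\varepsilon$ fixed. For $p\le c\ln r$, (6) gives $q\ge\exp(r^{1/4}-1)$. For even $p\ge C\ln r$, the $N$ product rules

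$$H_i=\prod_kg_{\kappa,p}\Big(\frac{2x_k}{t_{i-1}+t_i}\Big)$$

satisfy (20), because $1-t^p\le g_{\kappa,p}(t)\le(1+t^p)^{-1}$. A bounded number of rules then suffices.

The same transition occurs in (22) with $m=1$. For $d\le c\ln r$ we again have $q\ge\exp(r^{1/4}-1)$. For even $d\ge C\ln r$ the single node $h(\min\{1,\|x\|_d\})$ suffices, since $\|x\|_\infty\le\|x\|_d\le r^{1/d}\|x\|_\infty$. This quantifies the limit $p\to\infty$ taken in [5]: along even $p$, networks of polynomial size must reach $p$ of order $\ln r$.

*Differentiability.* The quasi-minimum of [5] replaces $|z|$ in $\min(y_1,y_2)=\frac12(y_1+y_2-|y_1-y_2|)$ by a function that simplifies to

$$\frac1\alpha\ln\frac{\cosh2\alpha z}{\cosh\alpha z}=|z|+\frac1\alpha\ln\frac{1+e^{-4\alpha|z|}}{1+e^{-2\alpha|z|}} .$$

This differs from $|z|$ by at most $(\ln2)/\alpha$. After $r-1$ pairwise steps the quasi-minimum is within $r/\alpha$ of the minimum. For $\alpha\ge2r/\varepsilon$, the lower bounds therefore apply to the approximation, within $\varepsilon/2$, of the quasi-minimum of the $h(x_k)$. The advantage of the minimum survives the smoothing needed for gradient methods.

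*Normalization.* The lower bounds do not extend to systems that divide by the total firing strength. Take the Gaussian rules $\exp(-\alpha\|x-t_ie_k\|_2^2)$, where $e_k$ is the $k$-th unit vector and $t_i=i/N$ for $0\le i\le N$, with consequents $h(t_i)$. Their normalized strengths are proportional to $\exp(\alpha[x_k^2-(x_k-t_i)^2])$. With $Y=\max_kx_k$, the largest bracket is at least $Y^2-N^{-2}$. A bracket of at least $Y^2-2N^{-2}$ forces $|t_i-Y|\le3/N$. For a large constant $N$ and sufficiently large $\alpha$, these $r(N+1)$ rules approximate $F$ within $\varepsilon$. Theorem 1 thus also separates normalized from unnormalized Gaussian systems.

| Network | Nodes |
|---|---|
| Minimum rule with $g=h$ | $1$ |
| Product rule, bell function, $p$ fixed | $\exp(\Theta(\sqrt r))$ |
| Separable polynomial network, $m$ and $d\ge2$ fixed | $\exp(\Theta(\sqrt r))$ |
| Polynomial network, $m$ and $d\ge2$ fixed | $\exp(r^{1/2+o(1)})$ |
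| Product rule, bell function, $p\ge C\ln r$ | $O(1)$ |
| Normalized Gaussian product rule | $O(r)$ |

Table 1: Number of nodes needed to approximate (5) on $[0,1]^r$ to a fixed error $\varepsilon<\omega/2$.

## Conclusions

In high dimension the choice between minimum and product affects the size of an unnormalized network, and not only the ease of training it. For a fixed bell function and fixed accuracy, one minimum rule costs $\exp(\Theta(\sqrt r))$ product rules. In the other direction, a product network whose absolute coefficients have a bounded sum costs only $O(r)$ minimum rules. Full covariance matrices, other kernels and polynomial consequents of bounded degree do not change the exponent $1/2$. Normalization, or exponents of order $\ln r$, reduce the cost to at most linear.

Two questions are left open. We do not know whether the term $\sqrt{d\ln r}$ in (22) is necessary. For triangular membership functions we have bounded the coefficients from below, but not the number of rules.
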